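\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ot}{\overline{\theta}}

\title{\bf Exact Episodic Equilibria inside Finite-horizon Equilibria\\ of Stochastic Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repeating a finite-horizon equilibrium yields an approximate episodic equilibrium of an infinite-horizon stochastic game (SG). This paper asks whether the error disappears when the agents repeat only a suitable block of it. The answer is yes for every finite SG and every discount factor outside a set of Hausdorff dimension zero: each sufficiently long pure finite-horizon equilibrium contains a block of bounded length whose repetition is an exact subgame-perfect equilibrium. Simultaneous moves and arbitrary ties are allowed. If the rewards are generic or the transitions are deterministic, such blocks cover all but an arbitrarily small fraction of the horizon. Exact episodic equilibria then match finite-horizon equilibria in exponential growth rate and, up to closed convex hull, in long-run behavior. The results extend to time-averaged utilities in games with restarts. An example shows that the exceptional set can be uncountable.
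\end{abstract}

\section{Introduction}

In the stochastic games (SGs) of \citet{Shapley53}, finite-horizon equilibria can be built one stage at a time, whereas infinite-horizon equilibria solve a fixed-point problem. \citet{Sayin23} connects the two through \emph{episodic equilibrium}, in which strategies depend on the state and on the position within an episode of length $M$. He shows that repeating an $M$-stage equilibrium gives an approximate episodic equilibrium, with an error bound that decays geometrically in $M$ for discounted utilities. This error is measured at the start of an episode. Near its end the agents act as if the game were about to stop, so their incentive to deviate there need not shrink with $M$.

This paper asks whether a finite-horizon equilibrium contains a \emph{block} of consecutive stages that can be repeated with no error at any stage. It answers the question for pure strategies and all discount factors outside a set of Hausdorff dimension zero.
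\begin{itemize}
\item In \emph{every} finite SG, every sufficiently long stretch of a finite-horizon equilibrium contains such a block (Theorem~\ref{thm:block}). Hence a game that has a pure time-dependent Markov perfect equilibrium has a pure episodic one.
\item For generic rewards, and for all rewards under deterministic transitions, these blocks tile almost the whole horizon (Theorem~\ref{thm:tile}). This determines the growth rate of the number of exact episodic equilibria, and the closed convex hull of their long-run averages (Corollary~\ref{cor:count}).
\item The conclusion can fail for uncountably many discount factors (Theorem~\ref{thm:example}).
\end{itemize}

The closest earlier work on games is that of \citet{ZGL05}. They introduce cyclic equilibria, prove that value iteration finds them in a class of games without pure stationary equilibria, and observe this experimentally in most random games. Passing from long finite horizons to the infinite horizon by compactness goes back to \citet{FL83}, but it gives no periodicity. Mixed stationary equilibria always exist \citep{Fink64}, but they need not resemble a given finite-horizon equilibrium.

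Backward induction in a turn-based game is a piecewise affine contraction. Typical maps of this kind are asymptotically periodic, both on the interval \citep{GN22,Gaivao22} and in higher dimensions \citep{GP24,JL24}. The interval results just cited have exceptional sets of dimension zero, and the argument of \citet{Gaivao22} rests on subexponential growth of the number of itineraries. These results concern single-valued maps. A general SG has several stage equilibria, so it can have exponentially many finite-horizon equilibria, and backward induction need not settle on any cycle. Moreover, an agent can be indifferent at every discount factor, and closing a block must preserve such ties exactly.

More broadly, the method follows the closing lemma of \citet{Katok80}, which finds periodic orbits near recurrent ones. For maps with singularities, that theory assumes that orbits approach the singular set slowly \citep{KS86}. Here the singularities are ties between actions, and slow approach is proved rather than assumed. A near tie that depends on the next $n$ stages reveals order $n$ digits of the discount factor, and a stationary process over a finite alphabet cannot reveal a parameter at that rate. Ties that hold at every discount factor are handled separately, by linear algebra.

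Section~\ref{sec:model} sets up the model and Section~\ref{sec:ties} constructs the exceptional set. Sections~\ref{sec:blocks} and~\ref{sec:tiling} prove the block and tiling theorems. Section~\ref{sec:example} gives the example, and Section~\ref{sec:conclusion} lists open questions.

\section{Stochastic Games and Exact Blocks}\label{sec:model}

Let $\mathcal S=\langle S,(A^i,r^i)_{i=1}^N,p\rangle$ be an SG with finite state set $S$, finite joint action set $A=\prod_iA^i$, rewards $|r^i|\le R$, and transition kernel $p$. Fix weights $\gamma^i\in(0,1]$. For $\theta\in(0,1)$, let $\mathcal S_\theta$ be the game in which agent $i$ maximizes the expected sum of rewards discounted by $\theta\gamma^i$. If all weights equal $1$, then $\theta$ is the common discount factor.

A \emph{rule} $a\in\D:=A^S$ assigns a joint action to each state. A pure Markov strategy profile is a sequence $d=d_0d_1\ldots\in\D^{\mathbb N}$, and $\sigma d=d_1d_2\ldots$ is its shift. Sequence spaces carry the product topology. For $v\in\mathbb R^{N\times S}$, with the maximum norm, define
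\[
b_a(i,s):=r^i(s,a(s)),\qquad
(B_av)(i,s):=\gamma^i\sum_{s_+}p(s_+\mid s,a(s))\,v(i,s_+),\qquad
T_av:=b_a+\theta B_av .
\]
Each $T_a$ is a $\theta$-contraction. The utilities of $d$, for all agents and initial states, form the vector
\[
V(d)=\sum_{k\ge0}\theta^kv_k(d),\qquad v_k(d):=B_{d_0}\cdots B_{d_{k-1}}b_{d_k}.
\]

A \emph{deviation} is a triple $j=(i,s,\tilde a^i)$. Let $a[j]$ be the rule $a$ with agent $i$'s action at $s$ replaced by $\tilde a^i$. Against the continuation value $v$, this deviation loses
\[
(T_av-T_{a[j]}v)(i,s)=c_{a,j}+\theta\,\ell_{a,j}(v).
\]
Here the number $c_{a,j}$ and the linear form $\ell_{a,j}$ do not depend on $\theta$, and they satisfy $|c_{a,j}|\le2R$ and $|\ell_{a,j}(v)|\le2\|v\|$. The \emph{margins} of $d$ are the power series
\begin{equation}\label{eq:margin}
G_j(d;x):=c_{d_0,j}+\sum_{k\ge0}x^{k+1}\,\ell_{d_0,j}(v_k(\sigma d)).
\end{equation}
A margin is called \emph{nonzero} if it is not the zero series. The coefficient of $x^k$ depends only on $d_0,\ldots,d_k$ and has absolute value at most $2R$. With $C_\theta:=4R/(1-\theta)$, it follows that
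\begin{equation}\label{eq:cont}
|G_j(d;\theta)-G_j(d';\theta)|\le C_\theta\theta^n\quad\text{if $d$ and $d'$ share their first $n$ rules.}
\end{equation}
By the one-shot deviation principle, the pure Markov profiles that are subgame-perfect equilibria of $\mathcal S_\theta$, against all behavioral deviations, form the compact set
\[
X_\theta:=\{d: G_j(\sigma^td;\theta)\ge0\text{ for all $t\ge0$ and all $j$}\}.
\]

\begin{definition}[Exact Block]
A word $u\in\D^M$, $M\ge1$, is an exact block if its repetition $u^\infty$ belongs to $X_\theta$.
\end{definition}

Thus $u^\infty$ is a pure episodic equilibrium with error zero, starting from any state and any position in the episode.

\begin{definition}[Finite-horizon Equilibrium]
A word $d_0\ldots d_{M-1}$ is an $M$-stage equilibrium if there is a terminal value $z_M$ with $\|z_M\|\le R/(1-\theta)$ such that the values $z_t:=T_{d_t}z_{t+1}$ satisfy $c_{d_t,j}+\theta\ell_{d_t,j}(z_{t+1})\ge0$ for all $t<M$ and all $j$.
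\end{definition}

The choice $z_M=0$ gives the pure Markov perfect equilibria of the finite-horizon game of \citet{Sayin23}. The choice $z_M=V(\sigma^Md)$ shows that prefixes of any $d\in X_\theta$ also qualify. Since $\|z_t\|\le R/(1-\theta)$ for all $t$, every block of a finite-horizon equilibrium is again one. If $d$ is any infinite extension of an $M$-stage equilibrium, then $\|z_t-V(\sigma^td)\|\le2R\theta^{M-t}/(1-\theta)$, and so
\begin{equation}\label{eq:finite}
G_j(\sigma^td;\theta)\ge-C_\theta\theta^{M-t}\qquad\text{for all $t<M$ and all $j$.}
\end{equation}

The same objects describe time-averaged utilities. For a distribution $\nu$ on $S$, let the \emph{restart game} $\mathcal R_\theta$ have kernel $\theta p+(1-\theta)\nu$ and discount factors $\gamma^i$, where $\gamma^i=1$ means time averaging. A kernel has this form whenever some state is reached with positive probability from every state and joint action.

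\begin{proposition}\label{prop:restart}
Every $d\in X_\theta$ is a subgame-perfect equilibrium of $\mathcal R_\theta$. If $\gamma^i=1$, no deviation raises agent $i$'s expected $n$-stage total reward by more than a constant, and the expected $n$-stage average under $d$ is
\[
\frac{1-\theta}{n}\sum_{t<n}\sum_s\nu(s)V(\sigma^td)(i,s)+O(1/n).
\]
\end{proposition}

\begin{proof}
Put $W_t:=V(\sigma^td)(i,\cdot)$. Let agent $i$ use any strategy while the others follow $d$. Let $G_t\ge0$ be the margin, evaluated at $\theta$, of the action that agent $i$ takes at stage $t$. Then
\[
\E[r^i(s_t,a_t)]=\E[W_t(s_t)]-\gamma^i\E[W_{t+1}(s_{t+1})]+\gamma^i(1-\theta)\sum_s\nu(s)W_{t+1}(s)-\E[G_t].
\]
Multiply by $(\gamma^i)^t$ and sum. The first two terms telescope, the third does not depend on the strategy, and the last vanishes when agent $i$ follows $d$. The same computation applies to every $\sigma^td$.
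\end{proof}

\section{Near Ties and the Exceptional Set}\label{sec:ties}

This section constructs the exceptional set. The first proposition says that a stationary process cannot locate a parameter with exponential accuracy, even along a subsequence of times, unless the parameter lies in a fixed set of dimension zero.

The proof uses Birkhoff's ergodic theorem and the Shannon--McMillan--Breiman theorem. The latter states that a stationary ergodic process over a finite alphabet, with entropy rate $H$, satisfies $-\frac1n\log\mathbb P[\xi_1\ldots\xi_n]\to H$ almost surely, where $\mathbb P[w]$ is the probability of the initial word $w$. The counting device is the standard one from universal coding; see \citet{Shields96} for these tools.

\begin{proposition}\label{prop:entropy}
Let $C\ge1$ and $\rho\in(0,1)$. For each $n\ge1$ and $w\in\D^n$, let $I_w\subset\mathbb R$ be covered by at most $C$ intervals of length $C\rho^n$. Let $\Ex(I)$ be the set of $\theta$ for which some stationary ergodic $\D$-valued process $(\xi_n)_{n\ge1}$ satisfies
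\[
\mathbb P\big(\theta\in I_{\xi_1\ldots\xi_n}\text{ for infinitely many }n\big)>0 .
\]
Then $\Ex(I)$ has Hausdorff dimension zero.
\end{proposition}

\begin{proof}
Fix $\epsilon>0$. A \emph{code} consists of an integer $k\ge1$, a strictly positive rational probability vector $\pi$ on $\D^k$, and a rational $h>0$. Given a code and $n\ge2k$, put
\[
\mathcal W_n:=\Big\{w\in\D^n:\ \prod_{t=1}^{n-k+1}\pi(w_t\ldots w_{t+k-1})\ge e^{-nkh}\Big\}.
\]
For $w\in\mathcal W_n$, the factors with $t$ in some residue class modulo $k$ have product at least $e^{-nh}$. These factors read disjoint blocks, which leave at most $2k$ letters uncovered. Their product sums to $1$ over all contents of the blocks. Hence $|\mathcal W_n|\le k|\D|^{2k}e^{nh}$.

Partition $\mathbb R$ into intervals of length $\rho^n$, called $n$-cells. An $n$-cell is \emph{heavy} if it meets $I_w$ for at least $e^{n(h-2\epsilon)}$ words $w\in\mathcal W_n$. Each $I_w$ meets at most $C(C+2)$ cells, so there are $O(e^{2\epsilon n})$ heavy $n$-cells. The points that lie in a heavy $n$-cell for infinitely many $n$ therefore form a set of dimension at most $2\epsilon/\log(1/\rho)$. The union $Z_\epsilon$ of these sets over the countably many codes obeys the same bound. It suffices to show that $\Ex(I)\subset Z_\epsilon$.

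Let $\theta\in\Ex(I)$, with a corresponding process of entropy rate $H$. Choose a rational $h\in(H,H+\epsilon)$. Choose $k$ such that $(\xi_1,\ldots,\xi_k)$ has entropy less than $kh$, and then $\pi$ so close to its law that $\E[-\log\pi(\xi_1\ldots\xi_k)]<kh$. By the two ergodic theorems, almost surely and for all large $n$,
\begin{equation}\label{eq:typical}
\xi_1\ldots\xi_n\in\mathcal W_n\quad\text{and}\quad\mathbb P[\xi_1\ldots\xi_n]\le e^{-n(h-\epsilon)}.
\end{equation}
Suppose that $\theta\notin Z_\epsilon$. Then its $n$-cell is not heavy for large $n$. So the probability that \eqref{eq:typical} holds and $\theta\in I_{\xi_1\ldots\xi_n}$ is at most $e^{n(h-2\epsilon)}e^{-n(h-\epsilon)}=e^{-\epsilon n}$. By the Borel--Cantelli lemma, almost surely $\theta\in I_{\xi_1\ldots\xi_n}$ for only finitely many $n$. This is a contradiction.
\end{proof}

Next, we record a classical estimate showing that a small value of a normalized margin locates $\theta$.

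\begin{proposition}\label{prop:small}
For each integer $K\ge2$ there are $C,m\ge1$ with the following property. If a polynomial $f$ has $f(0)=1$ and all coefficients at most $K$ in absolute value, then for every $\epsilon>0$ the set $\{x\in[0,1-1/K]:|f(x)|\le\epsilon\}$ is covered by at most $C$ intervals of length $C\epsilon^{1/m}$.
\end{proposition}

\begin{proof}
Fix radii $1-1/K<\rho_1<\rho_2<1$. Then $|f|\le\Gamma:=K/(1-\rho_2)$ on the complex disc $|x|\le\rho_2$. By Jensen's formula, the zeros $\zeta_1,\ldots,\zeta_n$ of $f$ in $|x|<\rho_1$, counted with multiplicity, number at most $m:=\lceil\log\Gamma/\log(\rho_2/\rho_1)\rceil$. Write
\[
f(x)=f_0(x)\prod_{t=1}^n\frac{\rho_1(x-\zeta_t)}{\rho_1^2-\overline{\zeta_t}x}.
\]
On $|x|<\rho_1$, the function $f_0$ has no zeros and $|f_0|\le\Gamma$, while $|f_0(0)|\ge1$. Harnack's inequality for $\log(\Gamma/|f_0|)$ gives $|f_0|\ge\kappa$ on $[0,1-1/K]$, with $\kappa>0$ depending only on $K$. On this interval we obtain $|f(x)|\ge\kappa\prod_t(|x-\zeta_t|/2)$. So if $|f(x)|\le\epsilon<\kappa$, then $x$ is within $2(\epsilon/\kappa)^{1/m}$ of some $\zeta_t$. The case $\epsilon\ge\kappa$ is covered by enlarging $C$.
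\end{proof}

The \emph{order} of a nonzero series $\sum_k\alpha_kx^k$ is the least $q$ with $\alpha_q\ne0$. We call the series \emph{$K$-regular} if
\[
|\alpha_q|\ge K^{-q-1}\quad\text{and}\quad|\alpha_k|\le K|\alpha_q|\ \text{ for all }k.
\]
A set of profiles is \emph{regular} if, for some $K$, all nonzero margins of its members are $K$-regular. This holds whenever those margins have bounded order, because their leading coefficients then take finitely many values.

Fix $K\ge2$ and put $\ot:=1-1/K$. For $w=w_1\ldots w_n$, let $I^K_w$ be the set of $\theta\in(0,\ot]$ with the following property: some profile $d$ that begins with the reversed word $w_n\ldots w_1$ has a $K$-regular margin $G_j(d;x)=\sum_k\alpha_kx^k$, of order $q\le n/2$, with
\begin{equation}\label{eq:near}
|G_j(d;\theta)|\le|\alpha_q|\,\theta^q\,\ot^{\,n/2}.
\end{equation}
In that case $q$ and the polynomial $f(x):=\sum_{k=q}^{n-1}(\alpha_k/\alpha_q)x^{k-q}$ are determined by $w$ and $j$. Bounding the omitted terms gives $|f(\theta)|\le(1+K^2)\ot^{\,n/2}$. There are finitely many deviations $j$, so Proposition~\ref{prop:small} shows that the sets $I^K_w$ satisfy the hypothesis of Proposition~\ref{prop:entropy}. Consequently
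\begin{equation}\label{eq:E}
\Ex:=\bigcup_{K\ge2}\Ex(I^K)
\end{equation}
has Hausdorff dimension zero. It depends only on $\mathcal S$ and the weights $\gamma^i$.

\section{Exact Blocks in Finite-horizon Equilibria}\label{sec:blocks}

This section closes recurrent stretches of an equilibrium into exact blocks. We work with two-sided sequences $\omega\in\D^{\mathbb Z}$. Their values and margins, and their membership in $X_\theta$, refer to the profile $\omega_0\omega_1\ldots$.

To control the margins that vanish identically, we introduce the subspace
\[
\Lambda(\omega):=\operatorname{span}\{v_k(\omega):k\ge0\}\subset\mathbb R^{N\times S}.
\]
It does not depend on $\theta$, and it satisfies
\begin{equation}\label{eq:span}
\Lambda(\omega)=\mathbb R\,b_{\omega_0}+B_{\omega_0}\Lambda(\sigma\omega).
\end{equation}
By \eqref{eq:margin}, $G_j(\omega;\cdot)$ is the zero series if and only if $c_{\omega_0,j}=0$ and $\ell_{\omega_0,j}$ vanishes on $\Lambda(\sigma\omega)$.

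\begin{proposition}\label{prop:span}
Let $Y\subset\D^{\mathbb Z}$ be nonempty and closed, with $\sigma Y=Y$. There are a nonempty relatively open set $O\subset Y$ and an integer $k_0$ such that, whenever $\omega\in Y$ and $\sigma^t\omega\in O$ with $t\ge1$:
\begin{itemize}
\item[(a)] $\Lambda(\omega')=\Lambda(\omega)$ for every $\omega'\in Y$ that agrees with $\omega$ at stages $0,\ldots,t+k_0-1$;
\item[(b)] every nonzero margin of $\omega$ has order at most $t+k_0$.
\end{itemize}
If $Y$ is minimal, that is, it has no proper nonempty closed invariant subset, then $Y$ is regular.
\end{proposition}

\begin{proof}
Choose $\omega^*\in Y$ maximizing $\dim\Lambda$, and choose $k_0$ such that $v_0(\omega^*),\ldots,v_{k_0-1}(\omega^*)$ span $\Lambda(\omega^*)$. Let $O$ consist of the points of $Y$ that agree with $\omega^*$ at stages $0,\ldots,k_0-1$. These points share the vectors $v_0,\ldots,v_{k_0-1}$, so maximality forces $\Lambda=\Lambda(\omega^*)$ on $O$.

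Applying \eqref{eq:span} $t$ times gives (a). Applying it $t-1$ times shows that $\Lambda(\sigma\omega)$ is spanned by the vectors $v_k(\sigma\omega)$ with $k<t-1+k_0$. Together with \eqref{eq:margin}, this gives (b).

If $Y$ is minimal, every forward orbit is dense, so the open sets $\sigma^{-t}O$ with $t\ge1$ cover $Y$. Finitely many of them suffice. By (b), the orders are then bounded.
\end{proof}

\begin{proposition}[Closing]\label{prop:close}
Let $\theta\in(0,1)\setminus\Ex$. Let $\mu$ be an ergodic shift-invariant probability measure on $\D^{\mathbb Z}$ whose support $Y$ is regular and consists of equilibria in $X_\theta$. Then, for $\mu$-almost every $\omega$, the word $\omega_0\ldots\omega_{M-1}$ is an exact block for infinitely many $M$.
\end{proposition}

\begin{proof}
\emph{Step 1: margins in the past are not too small.} Choose $K$ so large that all nonzero margins on $Y$ are $K$-regular and $\theta\le\ot=1-1/K$. Take $O$ and $k_0$ from Proposition~\ref{prop:span}, and note that $\mu(O)>0$.

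By Birkhoff's theorem, the set $\{n\ge1:\sigma^{-n}\omega\in O\}$ almost surely has density $\mu(O)$. Hence the orbit of $\sigma^{-n}\omega$ visits $O$ after some number $t\ge1$ of steps with $t=o(n)$. By Proposition~\ref{prop:span}(b), the nonzero margins of $\sigma^{-n}\omega$ have order $q=o(n)$.

The process $\xi_n:=\omega_{-n}$ is stationary and ergodic, and $\sigma^{-n}\omega$ begins with $\xi_n\ldots\xi_1$. Since $\theta\notin\Ex(I^K)$, almost surely $\theta\notin I^K_{\xi_1\ldots\xi_n}$ for all large $n$. For large $n$, inequality \eqref{eq:near} therefore fails for every nonzero margin of $\sigma^{-n}\omega$. These margins are nonnegative at $\theta$, so
\begin{equation}\label{eq:slow}
G_j(\sigma^{-n}\omega;\theta)>K^{-q-1}\theta^q\,\ot^{\,n/2}\ge\theta^n\qquad\text{for all large }n.
\end{equation}

The event that some nonzero margin of $\omega$ vanishes at $\theta$ has measure zero. Otherwise, by ergodicity, it would occur for infinitely many $\sigma^{-n}\omega$, contrary to \eqref{eq:slow}. Thus, almost surely, there is $\kappa(\omega)>0$ such that every nonzero margin of $\sigma^{-n}\omega$ is at least $\kappa(\omega)\theta^n$ at $\theta$, for \emph{all} $n\ge1$.

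\emph{Step 2: recurrence.} Consider the words $w$, of any length $k$, such that $\Lambda$ is constant on the points of $Y$ beginning with $w$. For such a word, let $Y_w$ be the set of $\omega\in Y$ that begin with $w$ and satisfy
\begin{equation}\label{eq:Yw}
G_j(\sigma^{-n}\omega;\theta)>C_\theta\theta^{n+k}\quad\text{for all $n\ge1$ and all $j$ for which this margin is nonzero.}
\end{equation}
Almost every forward orbit visits $O$. So, by Step 1 and Proposition~\ref{prop:span}(a), almost every $\omega$ lies in $Y_w$ when $w$ is a sufficiently long prefix of $\omega_0\omega_1\ldots$. By Poincar\'e recurrence, almost every $\omega\in Y_w$ has $\sigma^M\omega\in Y_w$ for infinitely many $M\ge1$. Fix such $\omega$ and $M$, and put $u:=\omega_0\ldots\omega_{M-1}$. We show that $G_j(\sigma^tu^\infty;\theta)\ge0$ for all $j$ and all $0\le t<M$.

\emph{Step 3: nonzero margins stay positive.} The profile $\omega_0\omega_1\ldots$ begins both with $w$ and with $uw$. Hence $uw$ begins with $w$, and by induction so do all the words $u^mw$. It follows that $u^\infty$ begins with $uw$. So $\sigma^tu^\infty$ and $\sigma^t\omega$ share their first $M-t+k$ rules. Suppose that $G_j(\sigma^t\omega;\cdot)$ is nonzero. Apply \eqref{eq:Yw} to $\sigma^M\omega$ with $n=M-t$, and then apply \eqref{eq:cont}. This gives $G_j(\sigma^tu^\infty;\theta)>0$.

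\emph{Step 4: zero margins stay zero.} By \eqref{eq:span}, the map $T_{\omega_t}$ sends $\Lambda(\sigma^{t+1}\omega)$ into $\Lambda(\sigma^t\omega)$. Both $\omega$ and $\sigma^M\omega$ begin with $w$, so $\Lambda(\sigma^M\omega)=\Lambda(\omega)$. The contraction $T_{\omega_0}\circ\cdots\circ T_{\omega_{M-1}}$ therefore preserves this subspace, which must contain its unique fixed point $V(u^\infty)$. Hence
\[
V(\sigma^{t+1}u^\infty)=T_{\omega_{t+1}}\circ\cdots\circ T_{\omega_{M-1}}V(u^\infty)\in\Lambda(\sigma^{t+1}\omega).
\]
If $G_j(\sigma^t\omega;\cdot)$ is the zero series, then $c_{\omega_t,j}=0$ and $\ell_{\omega_t,j}$ vanishes on this subspace. So $G_j(\sigma^tu^\infty;\theta)=0$.
\end{proof}

We can now answer the question for all games.

\begin{theorem}\label{thm:block}
Consider any finite SG and any weights $\gamma^i\in(0,1]$. For every $\theta\in(0,1)$ outside the set $\Ex$ in \eqref{eq:E}, which has Hausdorff dimension zero, there is $L$ such that any $L$ consecutive stages of any finite-horizon equilibrium contain an exact block.
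\end{theorem}

\begin{proof}
Suppose not. Then for every $L$ some $L$-stage equilibrium contains no exact block. A subsequence of these words converges letter by letter to a profile $d$. This profile contains no exact block, and $d\in X_\theta$ by \eqref{eq:finite}.

Consider the two-sided sequences all of whose finite blocks occur in $d$. They form a nonempty closed invariant set. Each of them is an equilibrium, since its nonnegative half is a limit of shifts of $d$. This set contains a minimal set $Y$, which carries an ergodic measure with support $Y$. By Proposition~\ref{prop:span}, $Y$ is regular. By Proposition~\ref{prop:close}, some member of $Y$ contains an exact block. That block occurs in $d$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:exist}
Let $\theta\in(0,1)\setminus\Ex$. If $X_\theta\neq\emptyset$, or if an $M$-stage equilibrium exists for every $M$, then $\mathcal S_\theta$ and $\mathcal R_\theta$ have an exact pure episodic equilibrium. This applies to every SG in which the rewards at each state form a potential game and a single agent controls the transitions from that state. In particular, it applies to every turn-based SG.
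\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:block} and Proposition~\ref{prop:restart}. For the second, let $\Phi_s$ be the potential and $i_s$ the controller at state $s$. The stage game with continuation value $z$ has the potential
\[
\Phi_s(a)+\theta\gamma^{i_s}\sum_{s_+}p(s_+\mid s,a^{i_s})\,z(i_s,s_+),
\]
so it has a pure equilibrium. Backward induction gives an $M$-stage equilibrium for every $M$. In a turn-based SG, the mover's reward is a potential.
\end{proof}

\begin{remark}
The proof of Theorem~\ref{thm:block} uses purity only through the finiteness of $\D$. It applies without change to any fixed finite menu of mixed rules, with $b_a$ and $B_a$ defined by expectations.
\end{remark}

\section{Tiling by Exact Blocks}\label{sec:tiling}

This section shows that exact blocks fill almost the whole horizon under a mild condition.

\begin{assumption}\label{assume:reg}
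At least one of the following holds:
\begin{itemize}
\item[(a)] for all $i,s,a,\tilde a^i$, the equality $r^i(s,a)=r^i(s,\tilde a^i,a^{-i})$ implies $p(\cdot\mid s,a)=p(\cdot\mid s,\tilde a^i,a^{-i})$;
\item[(b)] the kernel $p$ is deterministic.
\end{itemize}
\end{assumption}

For any kernel, condition (a) holds for all rewards outside finitely many hyperplanes.

Assumption~\ref{assume:reg} makes the set of all profiles regular. Under (a), every nonzero margin has order zero. Under (b), the $k$th coefficient of a margin of agent $i$ is $(\gamma^i)^k$ times a difference of two rewards. If $\beta$ is the least positive such difference, then every nonzero margin is $K$-regular once $K\ge\max\{1/\beta,\,2R/\beta,\,\max_i1/\gamma^i\}$.

\begin{theorem}\label{thm:tile}
Suppose that Assumption~\ref{assume:reg} holds and $\theta\in(0,1)\setminus\Ex$. For every $\eta>0$ and $L_0\ge1$, there are $L$ and $M_0$ with the following property. Every $M$-stage equilibrium with $M\ge M_0$ contains disjoint exact blocks, with lengths in $[L_0,L]$, that cover at least $(1-\eta)M$ stages.
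\end{theorem}

\begin{proof}
If $X_\theta$ is empty, then \eqref{eq:finite} and compactness show that there are no long finite-horizon equilibria. So assume that $X_\theta\neq\emptyset$.

Let $U_L\subset\D^{\mathbb N}$ be the set of profiles that begin with an exact block of length in $[L_0,L]$. These sets are open and closed, and they increase with $L$. Every invariant probability measure $\mu$ on $X_\theta$ extends to an invariant measure on two-sided sequences. Applying Proposition~\ref{prop:close} to its ergodic components gives $\mu(U_L)\to1$. The invariant measures on $X_\theta$ form a weakly compact set, on which $\mu\mapsto\mu(U_L)$ is continuous. By Dini's theorem, there is $L$ with
\begin{equation}\label{eq:dini}
\mu(U_L)>1-\eta/2\qquad\text{for every invariant $\mu$ on $X_\theta$.}
\end{equation}

Extend each $M$-stage equilibrium arbitrarily to a profile $d$. We claim that, for all large $M$, at most $\eta M/2$ stages $t<M$ have $\sigma^td\notin U_L$. Otherwise, the empirical measures $\frac1M\sum_{t<M}\delta_{\sigma^td}$ of a sequence of counterexamples have an invariant limit point $\mu$ with $\mu(U_L)\le1-\eta/2$. By \eqref{eq:finite}, the continuous function $\max_j\max\{0,-G_j(\cdot\,;\theta)\}$ has empirical mean $O(1/M)$, so it vanishes $\mu$-almost everywhere. Invariance then gives $\mu(X_\theta)=1$, contrary to \eqref{eq:dini}.

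We finish with the usual greedy packing argument \citep{Shields96}. Scan the stages from $t=0$. If $t\le M-L$ and $\sigma^td\in U_L$, cut off an exact block of length in $[L_0,L]$ that starts at $t$, and continue after it. Otherwise skip one stage. At most $\eta M/2+L$ stages are skipped, which is at most $\eta M$ for large $M$.
\end{proof}

Let $F_M$ be the number of $M$-stage equilibria. Let $P_M$ be the number of exact blocks of length $M$, that is, of exact pure $M$-episodic equilibria.

\begin{corollary}\label{cor:count}
Suppose that Assumption~\ref{assume:reg} holds, $\theta\in(0,1)\setminus\Ex$, and $X_\theta\ne\emptyset$.
\begin{itemize}
\item[(a)] $\displaystyle\limsup_{M\to\infty}\frac{\log P_M}{M}=\lim_{M\to\infty}\frac{\log F_M}{M}$.
\item[(b)] Let $f:\D^{\mathbb N}\to\mathbb R^m$ be continuous and let $d\in X_\theta$. Every limit point of $\frac1M\sum_{t<M}f(\sigma^td)$ lies in the closed convex hull of the averages $\frac1{|u|}\sum_{t<|u|}f(\sigma^tu^\infty)$ over exact blocks $u$.
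\end{itemize}
\end{corollary}

\begin{proof}
(a) We have $P_M\le F_M$ and $F_{M+M'}\le F_MF_{M'}$. So the limit on the right exists and is at least the left side. The left side is nonnegative by Theorem~\ref{thm:block}. Let $h$ exceed it, fix $\eta\in(0,1/4)$, and choose $L_0\ge1/\eta$ such that $P_n\le e^{hn}$ for all $n\ge L_0$.

Theorem~\ref{thm:tile} splits each long $M$-stage equilibrium into at most $2\eta M$ pieces, each an exact block or a single rule. The word is determined by the starting positions of the pieces, a label from $\D\cup\{\text{block}\}$ for each piece, and the contents of the blocks. Hence
\[
F_M\le\Big(\sum_{n\le2\eta M}\binom Mn\Big)(|\D|+1)^{2\eta M}e^{hM}.
\]
Take logarithms, divide by $M$, and let $M\to\infty$ and then $\eta\to0$.

(b) Given $\eta>0$, choose $k\ge1$ such that $f$ varies by at most $\eta$ among profiles that share their first $k$ rules. Apply Theorem~\ref{thm:tile} to $d_0\ldots d_{M-1}$ with $L_0\ge k/\eta$. Discard the uncovered stages and the last $k$ stages of each block, at most $2\eta M$ stages in total. At every remaining stage, $f(\sigma^td)$ is within $\eta$ of the corresponding term for the repetition of its block. So the average is within $O(\eta(1+\|f\|_\infty))$ of a convex combination of block averages.
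\end{proof}

\begin{remark}
Take $\gamma^i=1$ for all $i$. By Proposition~\ref{prop:restart}, the time-averaged utilities in $\mathcal R_\theta$ are averages of the kind in (b). Under the hypotheses of Corollary~\ref{cor:count}, the supremum and the infimum of any weighted sum of these utilities over $X_\theta$ are therefore unchanged when we restrict to exact episodic equilibria.
\end{remark}

\section{Exceptional Discount Factors}\label{sec:example}

This section shows that the exceptional set cannot be taken to be countable. The example embeds into a game the threshold dynamics of a contracted rotation, whose rotation number is known to vary continuously and to take irrational values; see \citet{LN18} and the references there.

\begin{theorem}\label{thm:example}
There is a two-agent turn-based SG with four states and rational data, satisfying Assumption~\ref{assume:reg}(a), that has no exact block for uncountably many common discount factors $\theta\in[1/4,1/2]$.
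\end{theorem}

\begin{proof}
State $s_0$ is absorbing, state $s_3$ leads to $s_2$, and both give zero rewards. Agent 1 chooses $x\in\{0,1\}$ at $s_1$, and agent 2 chooses $y\in\{0,1\}$ at $s_2$:
\[
\begin{array}{c|c|c|l}
\text{state}&\text{action}&(r^1,r^2)&\text{next state}\\\hline
s_1&x=1&(0,\,1)&s_0\\
s_1&x=0&(-1/3,\,0)&s_2\\
s_2&y=1&(1,\,-1/10)&s_1\text{ or }s_3\text{, with probability $1/2$ each}\\
s_2&y=0&(0,\,0)&s_0\text{ or }s_3\text{, with probability $1/2$ each}
\end{array}
\]
The game is turn-based, so $X_\theta\neq\emptyset$ by backward induction and \eqref{eq:finite}. Take $d\in X_\theta$, with actions $x_t,y_t$ and values $V^i_t$ at stage $t$.

Agent 2's advantage from $y_t=1$ is $-\frac1{10}+\frac\theta2V^2_{t+1}(s_1)$. If $x_{t+1}=1$, this is at least $-\frac1{10}+\frac18>0$. If $x_{t+1}=0$, then $V^2_{t+1}(s_1)\le\theta^2$, because agent 2's only positive reward comes at most once and at least two stages later. The advantage is then at most $-\frac1{10}+\frac1{16}<0$. Hence $y_t=x_{t+1}$.

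It follows that $y_tV^1_{t+1}(s_1)=0$, and so $V^1_t(s_2)=x_{t+1}+\frac{\theta^2}2V^1_{t+2}(s_2)$. Put $e_n:=x_{2n}$ and
\[
\Psi_\theta(e):=-\frac13+\theta\sum_{k\ge0}\Big(\frac{\theta^2}2\Big)^ke_k .
\]
Agent 1's equilibrium conditions give, for all $n$,
\begin{equation}\label{eq:rule}
e_n=1\ \Rightarrow\ \Psi_\theta(\sigma^{n+1}e)\le0,\qquad
e_n=0\ \Rightarrow\ \Psi_\theta(\sigma^{n+1}e)\ge0.
\end{equation}

Since $\theta^2/2<1/2$, the function $\Psi_\theta$ is strictly increasing in the lexicographic order. Suppose that $e$ and $e'$ satisfy \eqref{eq:rule}, with $e_n=1$ and $e'_n=0$. Then $\sigma^{n+1}e\le\sigma^{n+1}e'$, so their next disagreement, if any, has the opposite sign. Therefore their partial sums differ by at most $1$. Shifts of solutions are solutions, so any two blocks of equal length taken from solutions have sums that differ by at most $1$. Thus all solutions have the same frequency $\varrho(\theta)$ of ones, and
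\[
\Big|\sum_{k<n}e_k-n\varrho(\theta)\Big|\le1\qquad\text{for all }n.
\]
Condition \eqref{eq:rule} is closed in $(\theta,e)$, so this uniform estimate makes $\varrho$ continuous.

At $\theta=1/4$ we have $\Psi_\theta\le\frac8{31}-\frac13<0$, so $\varrho=1$. At $\theta=1/2$ we have $\Psi_\theta(e)\ge\frac12-\frac13>0$ if $e_0=1$, and $\Psi_\theta(e)\le\frac1{14}-\frac13<0$ if $e_0=0$. So solutions alternate and $\varrho=1/2$. By continuity, $\varrho$ takes every irrational value in $(1/2,1)$. An exact block would give a periodic solution of \eqref{eq:rule}, which has rational frequency.
\end{proof}

\begin{remark}
In this game, an exact block of length $M$ forces $M\varrho(\theta)$ to be an integer. So the length $L$ in Theorem~\ref{thm:block} is unbounded near every $\theta$ with irrational $\varrho(\theta)$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Outside a set of discount factors of Hausdorff dimension zero, the error of the finite-horizon scheme for pure equilibria can be removed by repeating the right block. For generic rewards or deterministic transitions, almost every stage lies in such a block. Three questions remain open here. The first is whether Theorem~\ref{thm:tile} holds without Assumption~\ref{assume:reg}. The second is how large $L$ is for a typical discount factor, since the compactness arguments give no bound. The third is what survives for mixed equilibria that are not drawn from a finite menu.

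\begin{thebibliography}{99}

\bibitem[Fink(1964)]{Fink64}
A.~M. Fink. Equilibrium in a stochastic $n$-person game. \emph{J. Sci. Hiroshima Univ. Ser. A-I}, 28:89--93, 1964.

\bibitem[Fudenberg and Levine(1983)]{FL83}
D.~Fudenberg and D.~Levine. Subgame-perfect equilibria of finite- and infinite-horizon games. \emph{J. Econom. Theory}, 31:251--268, 1983.

\bibitem[Gaiv\~ao(2022)]{Gaivao22}
J.~P. Gaiv\~ao. Hausdorff dimension of the exceptional set of interval piecewise affine contractions. arXiv:2211.14140, 2022.

\bibitem[Gaiv\~ao and Nogueira(2022)]{GN22}
J.~P. Gaiv\~ao and A.~Nogueira. Dynamics of piecewise increasing contractions. \emph{Bull. London Math. Soc.}, 54:482--500, 2022.

\bibitem[Gaiv\~ao and Pires(2024)]{GP24}
J.~P. Gaiv\~ao and B.~Pires. Multi-dimensional piecewise contractions are asymptotically periodic. arXiv:2405.08444, 2024.

\bibitem[Jain and Liverani(2024)]{JL24}
S.~Jain and C.~Liverani. Piecewise contractions. arXiv:2404.02371, 2024.

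\bibitem[Katok(1980)]{Katok80}
A.~Katok. Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. \emph{Publ. Math. IH\'ES}, 51:137--173, 1980.

\bibitem[Katok and Strelcyn(1986)]{KS86}
A.~Katok and J.-M. Strelcyn. \emph{Invariant Manifolds, Entropy and Billiards; Smooth Maps with Singularities}. Lecture Notes in Mathematics 1222, Springer, 1986.

\bibitem[Laurent and Nogueira(2018)]{LN18}
M.~Laurent and A.~Nogueira. Rotation number of contracted rotations. \emph{J. Mod. Dyn.}, 12:175--191, 2018.

\bibitem[Sayin(2023)]{Sayin23}
M.~O. Sayin. Finite-horizon approximations and episodic equilibrium for stochastic games. arXiv:2310.07256, 2023.

\bibitem[Shapley(1953)]{Shapley53}
L.~S. Shapley. Stochastic games. \emph{Proc. Natl. Acad. Sci. USA}, 39:1095--1100, 1953.

\bibitem[Shields(1996)]{Shields96}
P.~C. Shields. \emph{The Ergodic Theory of Discrete Sample Paths}. American Mathematical Society, 1996.

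\bibitem[Zinkevich et~al.(2005)]{ZGL05}
M.~Zinkevich, A.~Greenwald, and M.~L. Littman. Cyclic equilibria in Markov games. In \emph{Advances in Neural Information Processing Systems 18}, 2005.

\end{thebibliography}

\end{document}
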